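# Generalized Method-of-Moments for Rank Aggregation Is Minimax Optimal on the Whole Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine the worst-case error of the rank-breaking Generalized Method-of-Moments (GMM) estimators of Azari Soufiani, Chen, Parkes and Xia for the Plackett-Luce model. Given $n$ rankings of $m$ alternatives, GMM with top-$k$ breaking estimates the parameter vector with expected $\ell_1$ error $O(\sqrt{m/(kn)})$. The constant is absolute, and nothing is assumed about the parameters. In particular, full breaking reaches error $\varepsilon$ from $O(1/\varepsilon^2)$ rankings, however many alternatives there are and however unequal their weights. We prove the same rate for relative $\ell_2$ error, and matching lower bounds for all estimators. We then characterize the uniformly consistent breakings and show that the top-$k$ estimators can be computed in nearly linear time.

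## 1 Introduction

Rank aggregation asks for a collective assessment of alternatives from the rankings of individual agents. In applications such as search and recommendation, the alternatives can far outnumber the agents, and their popularity can vary over many orders of magnitude.

A common approach is to fit the Plackett-Luce model (PL for short) [15, 17], whose parameter is a probability vector $\gamma$ over the $m$ alternatives. Azari Soufiani et al. [2] introduced GMM estimators that *break* each ranking into pairwise comparisons and solve one linear system. Their main result is a criterion for consistency, which they verified for the full, top-$k$, bottom-$k$ and position-$k$ breakings. Consistent breakings were later characterized in [3], and by Zhao and Xia [21] for weighted composite likelihoods. These results fix $m$ and $\gamma$ and let the number $n$ of rankings grow. The authors of [2] expected consistency to require $m=o(n)$, and conjectured that accuracy improves with $k$.

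Subsequent finite-sample guarantees depend on the *dynamic range* $\kappa=\max_x\gamma_x/\min_x\gamma_x$. The relative $\ell_2$ bound for Rank Centrality [16] has a factor $\kappa^{5/2}$, and the total variation bounds of Agarwal et al. [1] also depend on the spread of the weights. Hajek et al. [12] and Khetan and Oh [14] analyzed likelihood-based rank breaking, and Seshadri et al. [18] obtained the optimal rate for the MLE. All three confine $\log\gamma$ to a box whose size enters the constants. The asymptotic theories in [10, 13] assume bounded $\kappa$, and the recent entrywise bounds of Yang and Ma [19] are proportional to $\kappa$. Even Zipf weights $\gamma_x\propto1/x$ have $\kappa=m$, so these factors can be polynomial in the number of alternatives. Results free of $\kappa$ are known for comparing Fisher information matrices [11], and for a different problem in which the learner selects the sets to be compared [7].

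**Our Contributions.** We strengthen the consistency theorem of [2] to a sharp finite-sample theorem that holds simultaneously for all $m$ and all $\gamma$. For the top-$k$ GMM estimate $\hat\gamma$, with no regularization or reweighting, we prove

$$E\|\hat\gamma-\gamma\|_1^2\le C\,\frac{m}{kn},\qquad E\|\hat\gamma-\gamma\|_2^2\le C\,\frac{m}{kn}\,\|\gamma\|_2^2 .$$

Here $C$ is absolute, and the second bound requires only $n\ge28$. There is no dependence on $\kappa$, no logarithmic factor, and no minimum sample size that grows with $m$. To our knowledge, such a guarantee was not known for any estimator of PL, even from full rankings.

We show that no estimator using the top $k$ positions has a better worst-case rate. Full breaking is also optimal locally, around every $\gamma$ with $\max_x\gamma_x\le1/2$. These results establish the time-efficiency conjecture of [2] in the worst case and up to constants. We also show that a breaking is *uniformly* consistent exactly when it is consistent and connected.

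Our losses are measured on $\gamma$, as in [2]. Several of the works above measure error on $\log\gamma$, for which some restriction on the range is unavoidable [12]. Several also allow agents to rank different subsets, which we do not treat.

Technically, we prove a stability inequality for the empirical linear system that holds for *every* dataset. It replaces the usual comparison with the expected Markov chain, which is where $\kappa$ enters. The starting point is the symmetrization of tournament matrices used by Brauer and Gentry [4]. We localize it with slowly varying weights, in the spirit of Combes and Thomas [8]. The lower bounds use Assouad's method [20].

## 2 Preliminaries

Let $\{1,\dots,m\}$ be the alternatives, where $m\ge2$. Let $\Omega$ be the set of positive probability vectors on them and $\bar\Omega$ its closure. Under PL with parameter $\gamma\in\Omega$, positions are filled from the top, and each remaining alternative $x$ is chosen with probability proportional to $\gamma_x$. Equivalently, the alternatives are sorted in increasing order of independent exponential variables with rates $\gamma_x$ (see [12]).

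The data are $D=(d_1,\dots,d_n)$. In all probabilistic statements the rankings are i.i.d. from PL. Let $p_r(x)$ be the position of $x$ in $d_r$, and let $A_r(x)$ be the set of alternatives ranked above $x$ in $d_r$. We write $\langle f_r\rangle=\frac1n\sum_r f_r$ and $v(S)=\sum_{x\in S}v_x$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants, which we have not optimized.

**Definition 1** ([2]). A *breaking* is a non-empty graph $G$ on the positions $\{1,\dots,m\}$. For $x\ne y$, the entry $P_G(D)_{xy}$ is the fraction of rankings in which $x$ is above $y$ and their positions are adjacent in $G$. The diagonal entries make each column sum to zero. The GMM solutions are

$$\mathrm{GMM}_G(D)=\{v\in\bar\Omega: P_G(D)v=0\}.$$

This set is non-empty, since it consists of the stationary distributions of a finite Markov chain [2, Theorem 1]. Unlike [2], we retain solutions on the boundary of the simplex.

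The *position-$l$ breaking* is $G_P^l=\{\{l,j\}:j>l\}$. The *top-$k$ breaking* is $G_T^k=\bigcup_{l\le k}G_P^l$, and it uses only the first $k$ entries of each ranking. The *full breaking* is $G_T^m$. The *bottom-$k$ breaking* is the complete graph on the last $k$ positions.

A breaking is *consistent* if its solutions converge in probability to $\gamma$ for each $\gamma\in\Omega$. By [3], this holds if and only if it is a union of position breakings.

**Definition 2.** The *risk* of $G$ is

$$\mathrm{Risk}(G,n)=\sup_{\gamma\in\Omega}E\max_{v\in \mathrm{GMM}_G(D)}\|v-\gamma\|_1 .$$

We call $G$ *uniformly consistent* if $\mathrm{Risk}(G,n)\to0$ as $n\to\infty$.

**Example 1.** Top-1 breaking returns the frequencies of first places, so its risk is the multinomial rate $\min\{1,\sqrt{m/n}\}$ up to constants (see [5]). Full breaking returns the stationary distribution of the chain MC3 of Dwork et al. [9].

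## 3 Generalized Method-of-Moments on the Whole Simplex

Fix $1\le k\le m$, and let $T_r$ be the set of the top $k$ alternatives in $d_r$. Define

$$b_x=\langle\min\{p_r(x),k\}\rangle\in[1,k],\qquad w_x=\langle 1\{x\in T_r\}\rangle,$$

and define the matrix $M$ by

$$(Mv)_x=b_xv_x+\big\langle 1\{x\in T_r\}\,v(A_r(x))\big\rangle. \tag{1}$$

In $d_r$, alternative $x$ loses $\min\{p_r(x)-1,k\}$ counted comparisons. If $x\in T_r$, it also wins a counted comparison against every alternative below it. Hence

$$P_{G_T^k}(D)=w\mathbf 1^T-M. \tag{2}$$

The top-$k$ moment conditions are therefore $Mv=w$. All proofs are in the supplementary material.

### 3.1 Uniqueness and Stability of Solution

The results in this subsection make no assumption on how the data were generated.

**Theorem 1.** *For any $D$, $k$ and $v\in\mathbb R^m$, we have $v^TMv\ge\frac12\sum_xb_xv_x^2$. Consequently, the top-$k$ breaking has exactly one solution, $\hat\gamma=M^{-1}w$.*

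Passing from this inequality to the $\ell_1$ norm by Cauchy-Schwarz costs a factor $\sum_x1/b_x$. For full breaking, this can be of order $\log m$. The next theorem instead charges each alternative only for those that precede it in the order of $b$. Let

$$\Lambda(u)=\sum_{y:\ b_y\le\min\{u,\,k/8\}}\frac1{b_y}.$$

**Theorem 2.** *For any $D$, $k$ and $v\in\mathbb R^m$,*

$$\|v\|_1^2\lesssim\frac mk\sum_x\frac{(1+\Lambda(b_x))^2}{b_x}\,(Mv)_x^2 .$$

### 3.2 Consistency

Under PL, alternatives with large $\Lambda(b_x)$ typically have small total weight. Together with Theorem 2, this leads to our main result.

**Theorem 3.** *There is an absolute constant $C$ such that for all $m\ge2$, $1\le k\le m$ and $\gamma\in\Omega$, the top-$k$ GMM estimate satisfies the following.*

1. *For all $n\ge1$, $\;E\|\hat\gamma-\gamma\|_1^2\le C\,\dfrac m{kn}$.*
2. *For all $n\ge28$, $\;E\|\hat\gamma-\gamma\|_2^2\le C\,\dfrac m{kn}\,\|\gamma\|_2^2$.*

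For full breaking, the proof also controls each coordinate. Let $q_x=E\,p_1(x)$ be the expected position of $x$.

**Corollary 1.** *The full breaking has risk $O(n^{-1/2})$, uniformly in $m$. For $n\ge28$ and every $x$, it satisfies*

$$E(\hat\gamma_x-\gamma_x)^2\lesssim\frac1{nq_x^2}\le\frac{(\gamma_x+\|\gamma\|_2^2)^2}{n}.$$

We next show that the rates in Theorem 3 cannot be improved when $kn\ge m$.

**Theorem 4.** *Let $p\in\{1,2\}$.*

1. *Any estimator $\tilde\gamma$ that uses only the first $k$ entries of each ranking satisfies*
$$\sup_{\gamma\in\Omega}\frac{E\|\tilde\gamma-\gamma\|_p}{\|\gamma\|_p}\gtrsim\min\Big\{1,\sqrt{\frac m{kn}}\Big\}.$$
2. *Let $\gamma^\circ\in\Omega$ have $\max_x\gamma^\circ_x\le1/2$. For any estimator using full rankings, the same supremum, restricted to those $\gamma$ with $\max_x|\gamma_x/\gamma^\circ_x-1|\le n^{-1/2}$, is $\gtrsim n^{-1/2}$.*

Uniformity also separates breakings that ordinary consistency does not distinguish.

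**Theorem 5.** *Let $G=\bigcup_{l\in K}G_P^l$, where $\emptyset\ne K\subseteq\{1,\dots,m-1\}$. If $1\in K$, then $\mathrm{Risk}(G,n)\le\sqrt{m|K|/n}$. If $1\notin K$, then $\mathrm{Risk}(G,n)\ge1$ for every $n$.*

Such a union is connected exactly when $1\in K$. The characterization in [3] therefore gives the following corollary.

**Corollary 2.** *A breaking is uniformly consistent if and only if it is consistent and connected. In particular, position-$k$ breakings with $k\ge2$ and bottom-$k$ breakings with $k<m$ are not uniformly consistent.*

### 3.3 Complexity

The implementation in [2] takes $O(mkn+m^{2.376})$ time for top-$k$ breaking. By Theorem 1, a preconditioned Richardson iteration solves the same system without forming the matrix.

**Algorithm 1.**

*Input:* the top-$k$ lists and a tolerance $\varepsilon\in(0,1)$.

1. Compute $w$ and $B=\mathrm{diag}(b)$. Set $a=1+2\ln(k+1)$ and $v=0$.
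2. Repeat $\lceil8a^2\ln(m/\varepsilon)\rceil$ times: $v\leftarrow v+\frac1{2a^2}B^{-1}(w-Mv)$.
3. Return $v$.

**Proposition 1.** *For any data, Algorithm 1 returns $v$ with $\|v-\hat\gamma\|_1\le\varepsilon$, using $O\big((kn+m)\log^2(k+1)\log(m/\varepsilon)\big)$ arithmetic operations.*

## 4 Time-Efficiency Tradeoff among Top-k Breakings

Conjecture 1 of [2] predicts that increasing $k$ costs time and gains accuracy. Theorems 3 and 4 determine the gain in the worst case.

**Corollary 3.** *For all $m$, $k$ and $n$, $\;\mathrm{Risk}(G_T^k,n)\asymp\min\{1,\sqrt{m/(kn)}\}$. In particular, the risk tends to zero along a sequence of problems if and only if $m=o(kn)$.*

For a fixed sample size with $kn\ge m$, the running time is proportional to $k$ up to logarithms, and the squared risk is proportional to $1/k$ up to constants. For a fixed small target risk $\varepsilon$, the number of agents needed is $\Theta(m/(k\varepsilon^2))$. The running time is then $m/\varepsilon^2$ up to logarithms, whatever the value of $k$. We do not claim that the error is monotone in $k$ at each individual $\gamma$.

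## 5 Future Work

For unions of position breakings other than top-$k$, Theorem 5 leaves the sharp dependence on $m$ and $K$ open. It would also be useful to extend Theorem 2 to agents who rank different subsets, and to models with infinitely many alternatives [6].

## References

[1] A. Agarwal, P. Patil, and S. Agarwal. Accelerated spectral ranking. In *ICML*, 2018.

[2] H. Azari Soufiani, W. Z. Chen, D. C. Parkes, and L. Xia. Generalized method-of-moments for rank aggregation. In *NIPS*, 2013.

[3] H. Azari Soufiani, D. C. Parkes, and L. Xia. Computing parametric ranking models via rank-breaking. In *ICML*, pages 360–368, 2014.

[4] A. Brauer and I. C. Gentry. On the characteristic roots of tournament matrices. *Bulletin of the AMS*, 74:1133–1135, 1968.

[5] C. L. Canonne. A short note on learning discrete distributions. arXiv:2002.11457, 2020.

[6] F. Caron and Y. W. Teh. Bayesian nonparametric models for ranked data. In *NIPS*, 2012.

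[7] F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.

[8] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270, 1973.

[9] C. Dwork, R. Kumar, M. Naor, and D. Sivakumar. Rank aggregation methods for the web. In *WWW*, pages 613–622, 2001.

[10] J. Fan, Z. Lou, W. Wang, and M. Yu. Spectral ranking inferences based on general multiway comparisons. *Operations Research*, 74(1):161–180, 2026.

[11] A. Goswami. Beyond group size: The spectral geometry of Plackett-Luce supervision. arXiv:2611.38105, 2026.

[12] B. Hajek, S. Oh, and J. Xu. Minimax-optimal inference from partial rankings. In *NIPS*, 2014.

[13] R. Han and Y. Xu. A unified analysis of likelihood-based estimators in the Plackett-Luce model. arXiv:2306.02821.

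[14] A. Khetan and S. Oh. Data-driven rank breaking for efficient rank aggregation. *JMLR*, 17, 2016.

[15] R. D. Luce. *Individual Choice Behavior: A Theoretical Analysis*. Wiley, 1959.

[16] S. Negahban, S. Oh, and D. Shah. Rank Centrality: Ranking from pairwise comparisons. *Operations Research*, 65(1), 2017.

[17] R. L. Plackett. The analysis of permutations. *Applied Statistics*, 24(2):193–202, 1975.

[18] A. Seshadri, S. Ragain, and J. Ugander. Learning rich rankings. In *NeurIPS*, 2020.

[19] Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

[20] B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, pages 423–435. Springer, 1997.

[21] Z. Zhao and L. Xia. Composite marginal likelihood methods for random utility models. In *ICML*, 2018.

# Supplementary Material

## A Proofs

### Proof of Theorem 1

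Each unordered pair in $T_r$ appears once in $\sum_{x\in T_r}v_x\,v(A_r(x))$. Therefore

$$v^TMv=\sum_xb_xv_x^2+\frac12\Big\langle v(T_r)^2-\sum_{x\in T_r}v_x^2\Big\rangle\ge\sum_x\Big(b_x-\frac12\Big)v_x^2\ge\frac12\sum_xb_xv_x^2 .$$

Thus $M$ is invertible. A solution exists, and by (2) every solution satisfies $Mv=w$. ∎

### Proof of Theorem 2

In each ranking, the truncated positions of any $j\le k$ alternatives sum to at least $1+\dots+j$. So the $j$th smallest entry of $b$ satisfies

$$b_{(j)}\ge\frac{j+1}2\quad(j\le k),\qquad\text{and hence}\qquad |\{x:b_x\le u\}|\le2u\quad(0<u\le k/2). \tag{3}$$

**Blocks.** Call $L(S)=\sum_{x\in S}1/b_x$ the *length* of $S$. Scan the alternatives with $b_x\le k/8$ in increasing order of $b_x$, closing a block whenever its length reaches 1. Let $H_1,\dots,H_{J-1}$ be the closed blocks, of which there may be none. Let $H_J$ contain all other alternatives. It is non-empty by (3). Since $b_x\ge1$ and $|T_r|=k$,

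$$1\le L(H_s)<2\quad(s<J),\qquad L(H_s\cap T_r)\le9,\quad L(H_s)\le\frac{9m}k\quad(s\le J). \tag{4}$$

Let $\alpha_s$ and $\beta_s$ be the minimum and maximum of $b$ on $H_s$, so that $\beta_s\le\alpha_{s+1}\le k$. If $s+4\le J$, then (3) gives

$$4\le L(H_s\cup\dots\cup H_{s+3})\le2\beta_{s+3}/\alpha_s,$$

and so $\alpha_{s+4}\ge2\alpha_s$. With $\lambda=2^{-1/12}$, it follows that

$$\beta_s/\alpha_t\lesssim\lambda^{3(t-s)}\qquad(s<t). \tag{5}$$

Write $|v|_s=(\sum_{x\in H_s}b_xv_x^2)^{1/2}$. By Cauchy-Schwarz,

$$\sum_{x\in S}|v_x|\le L(S)^{1/2}|v|_s\qquad(S\subseteq H_s). \tag{6}$$

We first show that distant blocks interact weakly through inversions.

**Lemma 1.** *For $s<t$ and $u,v\in\mathbb R^m$,*

$$\Big\langle\sum_{y\in H_s}\ \sum_{x\in H_t\cap T_r}1\{p_r(x)<p_r(y)\}\,|u_y|\,|v_x|\Big\rangle\lesssim\lambda^{t-s}|u|_s|v|_t .$$

*Proof.* Put $\rho=(\beta_s/\alpha_t)^{1/3}$ and $\theta=\beta_s/\rho=\rho^2\alpha_t\le k$. Fix $y\in H_s$.

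If $p_r(y)>\theta$, then $\min\{p_r(y),k\}\ge\theta$. This happens in at most a fraction $b_y/\theta\le\rho$ of the rankings. In each of them, the sum of $|v_x|$ over $H_t\cap T_r$ is at most $3|v|_t$, by (4) and (6).

If $p_r(y)\le\theta$, at most $\theta$ alternatives of $H_t$ are above $y$. They have length at most $\theta/\alpha_t=\rho^2$, so their $|v_x|$ sum to at most $\rho|v|_t$.

Thus $y$ contributes at most $4\rho|u_y||v|_t$. Sum over $y$, using (4), (5) and (6). ∎

Now fix $v$ and let $\xi=Mv$. Set

$$e_s=|v|_s,\qquad\eta_s^2=\sum_{x\in H_s}\frac{\xi_x^2}{b_x},\qquad f_t=\sum_{s=1}^J\lambda^{|s-t|}e_s .$$

Also let $I_t=H_1\cup\dots\cup H_t$ and $V_{r,t}=v(I_t\cap T_r)$, with $V_{r,0}=0$. The next lemma bounds these partial sums by quantities concentrated near block $t$.

**Lemma 2.** *For $t<J$, $\;\langle V_{r,t}^2\rangle^{1/2}\lesssim\eta_t+f_t$.*

*Proof.* For every $y$ we have $1-w_y\le b_y/k$. In particular, $w_x\ge7/8$ for $x\in H_t$. By (1),

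$$w_x\,v(I_t)=\xi_x-b_xv_x+\big\langle1\{x\in T_r\}\big(v(I_t)-v(A_r(x))\big)\big\rangle .$$

Divide by $b_x$ and sum over $x\in H_t$. Since $L(H_t)\ge1$, the left side has absolute value at least $\frac78|v(I_t)|$. The first two terms on the right contribute at most $\sqrt2(\eta_t+e_t)$.

For the last term, let $x\in H_t\cap T_r$. An alternative $y$ in the symmetric difference of $I_t$ and $A_r(x)$ falls into one of three cases:

- $y\in H_t$;
- $y\in H_s$ with $s<t$, and $x$ is above $y$;
- $y\in H_s\cap T_r$ with $s>t$, and $y$ is above $x$.

The first case contributes at most $2\sqrt2\,e_t$. For the other two, apply Lemma 1 to $v$ and the vector $(1/b_x)_x$, whose $|\cdot|_t$ norm is at most $\sqrt2$. Block $s$ contributes $O(\lambda^{|s-t|}e_s)$. Hence $|v(I_t)|\lesssim\eta_t+f_t$.

Finally, $V_{r,t}=v(I_t)-v(I_t\setminus T_r)$. By Minkowski's inequality, $k\ge\alpha_{t+1}$ and (5),

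$$\langle v(I_t\setminus T_r)^2\rangle^{1/2}\le\sum_{y\in I_t}|v_y|\sqrt{1-w_y}\le\sum_{s\le t}\sqrt2\,e_s\sqrt{\beta_s/\alpha_{t+1}}\lesssim f_t.\qquad∎$$

**A weighted quadratic form.** Let $\epsilon\in(0,1/30]$ be an absolute constant to be chosen, and put $\omega_s=(s+2/\epsilon)^2$. Then $1\le\omega_{s+1}/\omega_s\le e^\epsilon$, and $\lambda e^\epsilon\le\lambda e^{1/30}<1$. Define

$$\mathcal E=\sum_s\omega_se_s^2,\qquad\mathcal N=\sum_s\omega_s\eta_s^2,$$

and let $s(x)$ be the index of the block containing $x$. By (1),

$$\sum_x\omega_{s(x)}v_x\xi_x=\mathcal E+\langle Q_r\rangle,\qquad Q_r=\sum_{x\in T_r}\omega_{s(x)}v_x\,v(A_r(x)). \tag{7}$$

In $Q_r$, each pair in $T_r$ receives the weight of its lower-ranked member. Let $Q_r'$ be the same sum, with each pair given the weight of its larger block index. Summation by parts gives

$$
\begin{aligned}
2Q_r'&=\sum_{t=1}^J\omega_t(V_{r,t}^2-V_{r,t-1}^2)-\sum_{x\in T_r}\omega_{s(x)}v_x^2\\
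&\ge-\sum_{t<J}(\omega_{t+1}-\omega_t)V_{r,t}^2-\mathcal E .
\end{aligned}
$$

We have $\omega_{t+1}-\omega_t\le2\epsilon\omega_t$ and $\sqrt{\omega_t}f_t\le\sum_s(\lambda e^\epsilon)^{|s-t|}\sqrt{\omega_s}e_s$. Young's convolution inequality gives $\sum_t\omega_tf_t^2\lesssim\mathcal E$. So by Lemma 2,

$$\langle Q_r'\rangle\ge-\tfrac12\mathcal E-C_1\epsilon(\mathcal E+\mathcal N).$$

The sums $Q_r$ and $Q_r'$ differ only on inverted pairs of the kind counted in Lemma 1. For $s<t$, we have $\omega_t-\omega_s\le\epsilon(t-s)e^{\epsilon(t-s)}\sqrt{\omega_s\omega_t}$. Hence

$$|\langle Q_r-Q_r'\rangle|\lesssim\epsilon\sum_{s<t}(t-s)(\lambda e^\epsilon)^{t-s}\sqrt{\omega_s}e_s\,\sqrt{\omega_t}e_t\lesssim\epsilon\,\mathcal E .$$

None of the constants so far depends on $\epsilon$. The left side of (7) is at most $\sqrt{\mathcal E\mathcal N}\le\mathcal E/8+2\mathcal N$. Therefore, for an absolute constant $C_2$,

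$$\tfrac12\mathcal E\le\tfrac18\mathcal E+2\mathcal N+C_2\epsilon(\mathcal E+\mathcal N).$$

Fix $\epsilon$ with $C_2\epsilon\le1/8$. Then $\mathcal E\le9\mathcal N$. By (4), (6) and $\sum_s1/\omega_s\le1$,

$$\|v\|_1^2\le\frac{9m}k\Big(\sum_se_s\Big)^2\le\frac{9m}k\,\mathcal E\lesssim\frac mk\sum_x s(x)^2\,\frac{\xi_x^2}{b_x}.$$

Each block before the block of $x$ has length at least 1 and is counted in $\Lambda(b_x)$. Thus $s(x)\le1+\Lambda(b_x)$, which proves the theorem. ∎

### Proof of Theorem 3 and Corollary 1

Part 1 is trivial for $n<28$, so assume $n\ge28$. Label the alternatives so that $\gamma_1\ge\dots\ge\gamma_m$. Write $p(x)$ for the position of $x$ in one PL ranking, and set

$$h_x=\min\{q_x,k\},\qquad\pi_x=\Pr(p(x)\le k),\qquad\tau_x=\sum_{y\ge x}\gamma_y,\qquad\nu=\|\gamma\|_2^2 .$$

Let $\Delta=\hat\gamma-\gamma$. By (2), $M\Delta=\xi$, where $\xi=P_{G_T^k}(D)\gamma$. We use four lemmas. The first is the usual martingale decomposition of a PL ranking.

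**Lemma 3.** *Let $G=\bigcup_{l\in K}G_P^l$, and let $d$ be one PL ranking. Then $(P_G(d)\gamma)_x$ has mean zero and variance at most $\gamma_x\sum_{l\in K}\Pr(p(x)\ge l)$. For top-$k$ breaking, this is at most $\gamma_xh_x$.*

*Proof.* Let $R_l$ be the set of alternatives in positions $l,\dots,m$. Then

$$(P_G(d)\gamma)_x=\sum_{l\in K}1\{x\in R_l\}\big(\gamma(R_l)1\{p(x)=l\}-\gamma_x\big).$$

Given the first $l-1$ positions, the $l$th term has mean zero and variance $1\{x\in R_l\}\gamma_x(\gamma(R_l)-\gamma_x)$. The terms are thus orthogonal, and $\gamma(R_l)\le1$ gives the bound. For top-$k$ breaking, use $E\min\{p(x),k\}\le h_x$. ∎

**Lemma 4.** *For every $x$:*

1. *$\gamma_x\le1/q_x\le\gamma_x+\nu$, and $\sum_yq_y^{-2}\le10\nu$.*
2. *$\sum_{y\le x}q_y^{-1}+q_x\sum_{y>x}q_y^{-2}\le6+2\ln(1/\tau_x)$.*
3. *$\Pr(p(x)\le u)\le22u/q_x$ for all $u>0$.*

*Proof.* We have

$$q_x=1+\sum_{y\ne x}\frac{\gamma_y}{\gamma_x+\gamma_y}\ge\sum_y\frac{\gamma_y}{\gamma_x+\gamma_y}.$$

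Thus $q_x$ is nondecreasing in $x$, and $\gamma_xq_x\le1$. The terms with $y\le x$ give $q_x\ge x/2$, and those with $y\ge x$ give $q_x\ge\tau_x/(2\gamma_x)$. Jensen's inequality gives $q_x\ge1/(\gamma_x+\nu)$. For any $c>0$, comparison with an integral gives

$$\sum_{y\ge1}\min\{c,2/y\}^2\le4c. \tag{8}$$

Since $1/q_y\le\gamma_y+\min\{\nu,2/y\}$, part 1 follows from (8).

For part 2, (8) with $c=1/q_x$ bounds the second term by 4. For $y<x$, we have $1/q_y\le2\gamma_y/\tau_y\le2\ln(\tau_y/\tau_{y+1})$. These bounds telescope, so the first term is at most $2+2\ln(1/\tau_x)$.

For part 3, we may assume $u\ge1$ and $q_x\ge2$. In the exponential representation, write the variable of $x$ as $z/\gamma_x$, where $z$ is standard exponential. Given $z$, the count $p(x)-1$ is a sum of independent Bernoulli variables with total mean

$$\sum_{y\ne x}(1-e^{-z\gamma_y/\gamma_x})\ge\min\{z,1\}(q_x-1).$$

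Here we used concavity and $1-e^{-t}\ge t/(1+t)$. Put $c=q_x/(4u)$, so that $(1-e^{-1/u})(q_x-1)\ge c$. Then

$$\Pr(p(x)\le u)\le e\cdot E\,e^{-(p(x)-1)/u}\le e\cdot E\,e^{-c\min\{z,1\}}\le e\Big(\frac1{1+c}+e^{-c}\Big)\le\frac{2e}c\le\frac{22u}{q_x}.\qquad∎$$

To handle the dependence between $\xi$ and $b$, split the sample into halves $D_1,D_2$ of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. The split is used only in the analysis.

**Lemma 5.** *Let $\zeta=\langle g(d_r)\rangle$, where $g(d_1)$ has mean zero and variance $\sigma^2$. Suppose $0\le Y\le\min\{Y_1,Y_2\}$, where $Y_i$ depends only on $D_i$. Then $E[\zeta^2Y]\le\frac{2\sigma^2}n\max_iEY_i$.*

*Proof.* Write $\zeta=\zeta_1+\zeta_2$ according to the halves. Then $\zeta^2Y\le2\zeta_1^2Y_2+2\zeta_2^2Y_1$. The factors in each product are independent, and $E\zeta_i^2=n_i\sigma^2/n^2$. ∎

Let $\mu_{i,x}$ be the $\lceil n_i/2\rceil$th smallest position of $x$ in $D_i$.

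**Lemma 6.** *For $i=1,2$ and every $x$:*

1. *$b_x\ge\frac16\min\{\mu_{i,x},k\}$. In particular, $b_x\le k/8$ implies $b_x\ge\mu_{i,x}/6$.*
2. *$E\mu_{i,x}^{-6}\lesssim q_x^{-6}$, and $\Pr(\mu_{i,x}\le q_x/176)\le2^{-n/6}$.*

*Proof.* At least $n_i/2\ge n/6$ rankings place $x$ in position $\mu_{i,x}$ or later, which gives part 1. Let $j=\lceil n_i/2\rceil\ge\max\{7,n/6\}$. By Lemma 4 and a union bound,

$$\Pr(\mu_{i,x}\le u)\le\binom{n_i}j(22u/q_x)^j\le(88u/q_x)^j .$$

Both claims in part 2 follow. ∎

Put $U_{i,x}=6/\min\{\mu_{i,x},k\}$. By Lemma 6,

$$1/b_x\le U_{i,x},\qquad\|U_{i,x}\|_{L^6}\lesssim1/h_x. \tag{9}$$

**Part 1 of the theorem.** By (3), $\Lambda(2u)\le\Lambda(u)+4$ for all $u>0$. Hence $\Lambda(b_x)\le\Lambda(q_x)+4+4\log_2^+(b_x/q_x)$. Since $(\log^+t)^2\lesssim t$,

$$\frac{(1+\Lambda(b_x))^2}{b_x}\lesssim(1+\Lambda(q_x))^2\Big(\frac1{b_x}+\frac1{q_x}\Big). \tag{10}$$

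Each $y$ counted in $\Lambda(q_x)$ has $\mu_{i,y}/6\le b_y\le q_x$. It therefore satisfies both $1/b_y\le6/\mu_{i,y}$ and $1/b_y\le36q_x/\mu_{i,y}^2$. Consequently,

$$1+\Lambda(q_x)\le F_{i,x}:=1+\sum_{y\le x}\frac6{\mu_{i,y}}+\sum_{y>x}\frac{36q_x}{\mu_{i,y}^2}.$$

Minkowski's inequality and Lemmas 4 and 6 give $\|F_{i,x}\|_{L^3}\lesssim1+\ln(1/\tau_x)$.

The right side of (10) is at most $Y_i=F_{i,x}^2(U_{i,x}+1/q_x)$, which depends only on $D_i$. By Hölder's inequality and (9),

$$EY_i\le\|F_{i,x}\|_{L^3}^2\,\|U_{i,x}+1/q_x\|_{L^3}\lesssim\frac{(1+\ln(1/\tau_x))^2}{h_x}.$$

Apply Theorem 2 to $\Delta$. Then apply Lemma 5 to each $\xi_x$, with $\sigma^2\le\gamma_xh_x$ from Lemma 3. This gives

$$E\|\Delta\|_1^2\lesssim\frac m{kn}\sum_x\gamma_x\big(1+\ln(1/\tau_x)\big)^2\le\frac m{kn}\int_0^1\big(1+\ln(1/t)\big)^2dt=\frac{5m}{kn}.$$

The comparison with the integral holds because $\gamma_x=\tau_x-\tau_{x+1}$ and the integrand is decreasing.

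**Part 2 of the theorem.** Since $\Delta$ sums to zero, $|\Delta(S)|\le\frac12\|\Delta\|_1\le1$ for every set $S$. So (1) gives

$$|\Delta_x|\le\frac{|\xi_x|+|w_x-\pi_x|+\pi_x\|\Delta\|_1}{b_x}.$$

By Lemma 5 with $Y_i=U_{i,x}^2$,

$$E\,\frac{\xi_x^2+(w_x-\pi_x)^2}{b_x^2}\lesssim\frac{\gamma_xh_x+\pi_x}{nh_x^2}.$$

For the remaining term, Lemma 6 shows that $b_x\gtrsim h_x$ outside an event of probability at most $2^{-n/6}$. On that event, use $\|\Delta\|_1\le2$, Cauchy-Schwarz and (9). With part 1, this gives

$$E\,\frac{\|\Delta\|_1^2}{b_x^2}\lesssim\frac1{h_x^2}\Big(\frac m{kn}+2^{-n/12}\Big)\lesssim\frac m{kn\,h_x^2}.$$

Lemma 4 and $\pi_x\le1$ give $\pi_x\le22h_x/q_x$. Hence

$$E\Delta_x^2\lesssim\frac1n\Big(\frac{\gamma_x}{h_x}+\frac{\pi_x}{h_x^2}+\frac m{k\,q_x^2}\Big). \tag{11}$$

By Lemma 4 and $\sum_x\pi_x=k$,

$$\sum_x\frac{\gamma_x}{h_x}\le2\nu+\frac1k,\qquad\sum_x\frac{\pi_x}{h_x^2}\le10\nu+\frac1k,\qquad\sum_x\frac1{q_x^2}\le10\nu .$$

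Since $\nu\ge1/m$, summing (11) over $x$ proves part 2.

**Corollary 1.** The risk bound is part 1 with $k=m$. In this case $h_x=q_x$, so the coordinate bound follows from (11) and part 1 of Lemma 4. ∎

### Proof of Theorem 4

Fix $\gamma^\circ\in\Omega$ with $\max_x\gamma_x^\circ\le1/2$, and fix $0<\delta\le1/2$. For $\sigma\in\{-1,1\}^m$, let $\gamma^\sigma$ be the normalization of the weights $\gamma^\circ_x(1+\delta\sigma_x)$.

Suppose $\sigma$ and $\sigma'$ differ only at $x$. The unnormalized weight outside $x$ is at least $1/4$, and both normalizing constants are at most $3/2$. Therefore

$$|\gamma_x^\sigma-\gamma_x^{\sigma'}|\ge2\delta\gamma_x^\circ\cdot\frac{1/4}{(3/2)^2}=\frac29\delta\gamma_x^\circ .$$

Passing from $\sigma$ to $\sigma'$ multiplies the unnormalized weight of $x$ by $\theta=\big(\frac{1+\delta}{1-\delta}\big)^{\pm1}$. Consider a stage of the ranking at which $x$ has conditional probability $c$ under $\gamma^\sigma$. The conditional Kullback-Leibler divergence at this stage is

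$$\ln(1+c(\theta-1))-c\ln\theta\le c(\theta-1-\ln\theta)\le c\,\frac{(\theta-1)^2}\theta\le6c\delta^2 .$$

The expectations of $c$ over the first $k$ stages sum to $\pi_x$, computed under $\gamma^\sigma$. By the chain rule, the divergence between the laws of the $n$ top-$k$ lists is at most $6n\delta^2\pi_x$.

Suppose this quantity is at most $1/2$ for all $x$ and $\sigma$. By Pinsker's inequality, the two laws are then within total variation distance $1/2$. So the two expected errors in coordinate $x$ sum to at least $\frac12|\gamma_x^\sigma-\gamma_x^{\sigma'}|$. Averaging over uniform $\sigma$ gives $E|\tilde\gamma_x-\gamma_x^\sigma|\ge\delta\gamma_x^\circ/18$. By Jensen's inequality and $\gamma_x^\sigma\le3\gamma_x^\circ$,

$$\max_\sigma\frac{E_\sigma\|\tilde\gamma-\gamma^\sigma\|_p}{\|\gamma^\sigma\|_p}\ge\frac\delta{54}.$$

For part 1, take $\gamma^\circ$ uniform. Under each $\gamma^\sigma$ we have $q_x\ge m/4$, so $\pi_x\le88k/m$ by Lemma 4. The choice $\delta=\frac1{33}\min\{1,\sqrt{m/(kn)}\}$ meets the divergence condition.

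For part 2, take $k=m$ and $\delta=1/(4\sqrt n)$. The condition holds, and $|\gamma^\sigma_x/\gamma_x^\circ-1|\le2\delta/(1-\delta)\le n^{-1/2}$. ∎

### Proof of Theorem 5

Suppose $1\in K$. By (2) with $k=1$, we have $P_G(D)=w\mathbf 1^T-I+P'$, where $P'$ has nonnegative off-diagonal entries and zero column sums. For any solution $v$, the vector $\Delta=v-\gamma$ satisfies $(I-P')\Delta=P_G(D)\gamma$. Let $\sigma=\mathrm{sign}(\Delta)$. Then

$$\sigma^TP'\Delta=\sum_{x\ne y}P'_{xy}(\sigma_x-\sigma_y)\Delta_y\le0,$$

so $\|\Delta\|_1\le\|P_G(D)\gamma\|_1$. By Lemma 3, the right side has expectation at most $\sum_x\sqrt{\gamma_x|K|/n}\le\sqrt{m|K|/n}$.

Now suppose $j=\min K\ge2$, and fix $n$. Give alternatives $1,\dots,j$ equal weights, and let the total weight of the others tend to zero. With probability tending to one, these $j$ alternatives fill the first $j$ positions of every ranking. On that event, alternative 1 loses no counted comparison, so $(1,0,\dots,0)$ is a solution. Its distance from $\gamma$ is $2(1-\gamma_1)\ge1$. ∎

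### Proof of Proposition 1

Let $N=B^{-1/2}MB^{-1/2}$. By (1), $N=I+\langle N_r\rangle$, where $N_r$ is supported on $T_r\times T_r$ and has entries between $0$ and $(b_xb_y)^{-1/2}$. By (3), the Frobenius norm of $N_r$ is at most

$$\sum_{x\in T_r}\frac1{b_x}\le\sum_{j\le k}\frac2{j+1}\le2\ln(k+1).$$

Thus $\|N\|\le a$, while $z^TNz\ge\frac12\|z\|_2^2$ for all $z$ by Theorem 1.

Each iteration multiplies $z=B^{1/2}(v-\hat\gamma)$ by $I-N/(2a^2)$. It therefore multiplies $\|z\|_2^2$ by at most $1-1/(4a^2)$. Initially $\|z\|_2^2\le k\le m$. After $j$ iterations,

$$\|v-\hat\gamma\|_1\le\sqrt m\,\|z\|_2\le m\,e^{-j/(8a^2)},$$

which is at most $\varepsilon$ on termination. Finally, (1) computes $Mv$ in $O(kn+m)$ operations, using prefix sums along each top-$k$ list. ∎
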